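\documentclass[a4paper]{lipics-v2021}

\usepackage{amsthm,amsmath,amssymb,url,hyperref}
\nolinenumbers

\title{A Short Proof of Noise Robustness for Toric Words}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[500]{Theory of computation~Logic and verification}

\keywords{Model checking, minimal dynamical systems, almost-periodic words, linear recurrence sequences, prefix-independent languages}

\begin{document}

\maketitle
\begin{abstract}
Vahanwala recently introduced noise-robust dynamical systems: minimal homeomorphisms of compact metric spaces, coded by a partition whose boundary is met at most once by each orbit. His main theorem says that, under noise tending to zero, all traces of such a system are almost-periodic and share their recurrent factors. (i) We prove this theorem in three paragraphs by looking at a single limit point of the orbit. The proof needs no metric estimates and does not use the original hypothesis that balls are connected. (ii) Under the original hypotheses, we recover the effective version of the theorem and, using the same number-theoretic results as before, its application to real algebraic linear recurrence sequences of low order or with few dominant roots. (iii) We shorten the proof that a prefix-independent $\omega$-regular language contains all noisy traces or none, and that the alternative is decidable when the language of recurrent factors is recursive.
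\end{abstract}

\section{Introduction}

Fix a rotation of a torus, cut the torus into finitely many regions, and write down the regions that an orbit visits. The result is a \emph{toric word}. Such words describe the behaviour of linear loops, and they give decidable extensions of the monadic second-order theory of the natural numbers; see \cite{toric} for a survey.

Their usefulness comes from a combinatorial property. A non-empty finite word is a \emph{recurrent factor} of $x\in\Sigma^\omega$ if it occurs in $x$ infinitely often. We call $x$ \emph{almost-periodic} if each of its recurrent factors occurs in all sufficiently long factors of $x$. We call $x$ \emph{effectively} almost-periodic if its letters are computable and, from $u\in\Sigma^+$, we can compute $R_u$ such that either all occurrences of $u$ lie within the first $R_u$ letters, or all factors of length $R_u$ contain $u$. Sem\"enov's theorem \cite{semenov,msu} states that membership of an effectively almost-periodic word in an $\omega$-regular language is decidable. We present such languages by deterministic parity automata, which accept when the largest colour seen infinitely often is even.

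In applications the orbit is often followed only approximately. For instance, the signs of $\cos(n\theta+\varphi)+e_n$, where $e_n\to0$, may differ infinitely often from those of $\cos(n\theta+\varphi)$. Vahanwala \cite{source} identified a class of \emph{noise-robust} systems in which errors of this kind do no harm. His main theorem \cite[Thm.~2]{source} says that all noisy traces of such a system are almost-periodic and have the same recurrent factors. The difficulty is to show that noise cannot create a new recurrent factor. The proof in \cite{source}, the only earlier one we know, uses the connectedness of balls to locate two boundary points near a forbidden occurrence. It then bounds a distance between their iterates by an iterated modulus of continuity, and lets the noise tend to zero to reach a contradiction.

Our first and principal contribution is a shorter proof of that theorem (Thm.~\ref{thm:robust}). We pass to the limit at the start. The occurrences of a recurrent factor accumulate at a point whose orbit meets the boundary at most once. So at most one letter of the factor is in doubt, and one small displacement of the point puts that letter right without disturbing the others. Connectedness, moduli of continuity and distances between boundary points all disappear from the argument. We need them only for the effective version (Thm.~\ref{thm:effective}), whose hypotheses are stated in those terms.

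The argument has classical ingredients. Deducing bounded gaps from minimality and compactness is standard, and is applied to words in \cite{msu,akkow}. Examining limits of codings over boundary points goes back to Hedlund \cite{hedlund} and to Paul's separating covers \cite{paul}. The sets $X_u$ below, and the device of moving a perturbed point along the dynamics, are taken from \cite{source}.

Second, we derive the application to linear recurrence sequences \cite[Thm.~6]{source} with fewer case distinctions (Thm.~\ref{thm:LRS}). Here we rely on the same published Diophantine bounds as \cite{source}, and we do not simplify those.

Third, we reprove the results on prefix-independent languages \cite[Thm.~11, Cor.~12]{source}, which build on Almagor et al.\ \cite[Sec.~5]{akkow}. We keep the idea of a saturated factor from \cite{source}, but replace the factorisation of the word and the fixed-point algorithm by an induction on positions and a search for one integer (Thm.~\ref{thm:prefix}). We close by locating the step that fails for Sturmian systems. None of our proofs invokes a result of \cite{source}.

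\section{Noise-Robust Dynamical Systems}

We recall the setting of \cite{source}. Let $(X,d)$ be a compact metric space and $T:X\to X$ a homeomorphism. The system is \emph{minimal} if every forward orbit $\{T^n\alpha\mid n\ge0\}$ is dense.

\subsection{Codings and noisy traces}

Let $X$ be partitioned into open sets $S_1,\ldots,S_t$ and a closed set $Z$. A \emph{coding} is a map $\sigma$ from $X$ onto a finite alphabet $\Sigma$ that is constant on each $S_i$, and such that each $\zeta\in Z$ is a limit of points outside $Z$ carrying the letter $\sigma(\zeta)$.

\begin{definition}[{\cite[Def.~1]{source}}]
\label{def:robust}
The system $(X,T,\langle S_1,\ldots,S_t,Z\rangle,\sigma)$ is noise-robust if:
\begin{enumerate}
\item $X$ is a compact metric space whose open balls are connected;
\item $T$ is a minimal homeomorphism;
\item $S_1\cup\cdots\cup S_t$ is dense in $X$;
\item $T^nZ\cap Z=\emptyset$ for all $n\ge1$, that is, each orbit meets $Z$ at most once.
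\end{enumerate}
\end{definition}

A word $x\in\Sigma^\omega$ is a \emph{noisy trace} if there are a starting point $\alpha\in X$ and a noise function $\nu:\mathbb N\to\mathbb R_{\ge0}$ tending to $0$ such that, for each $n$, some point at distance less than $\nu(n)$ from $T^n\alpha$ carries the letter $x(n)$. We write $\mathsf{Traces}_\sigma$ for the set of noisy traces.

For $b\in\Sigma$ let $U_b=\sigma^{-1}(b)\setminus Z$. These sets are open and pairwise disjoint, and they cover $X\setminus Z$. Since $U_b$ is dense in $\sigma^{-1}(b)$, every noisy trace comes with points $\gamma_n$ satisfying
\begin{equation}
\label{eq:points}
\gamma_n\in U_{x(n)},\qquad d(\gamma_n,T^n\alpha)<\nu(n).
\end{equation}
Finally, for $u=u(0)\cdots u(|u|-1)$, define the open set $X_u$ and the language $L_\star$ by
\[
X_u=\bigcap_{j<|u|}T^{-j}U_{u(j)},\qquad L_\star=\{u\in\Sigma^+\mid X_u\ne\emptyset\}.
\]

\subsection{Noise Robustness}

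\begin{theorem}
\label{thm:robust}
Every noisy trace of a noise-robust dynamical system is almost-periodic, and its set of recurrent factors is $L_\star$. This holds even if the balls of $X$ are not connected.
\end{theorem}
\begin{proof}
Let $x$, $\alpha$ and $\gamma_n$ be as in \eqref{eq:points}. By compactness, any sequence of indices $n_k\to\infty$ has a subsequence along which $T^{n_k}\alpha$ converges to a point $\beta$. Since $T$ is continuous and the noise tends to $0$, along this subsequence
\begin{equation}
\label{eq:limit}
\gamma_{n_k+j}\longrightarrow T^j\beta\qquad\text{for every } j\ge0.
\end{equation}
The theorem is the conjunction of the next two statements.

\emph{(a) If $X_u\neq\emptyset$, then all sufficiently long factors of $x$ contain $u$.}
Otherwise, for each $k$, some factor of length $2k$ avoids $u$. Its second half has length $k$ and starts at an index $n_k\ge k$. Take $\beta$ as in \eqref{eq:limit}. By minimality $T^m\beta\in X_u$ for some $m\ge0$, so $T^{m+j}\beta\in U_{u(j)}$ for all $j<|u|$. These sets are open, so for large $k$ we have $\gamma_{n_k+m+j}\in U_{u(j)}$ for all $j<|u|$. Thus $u$ occurs at $n_k+m$, a contradiction once $k\ge m+|u|$.

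\emph{(b) If $u$ is a recurrent factor of $x$, then $X_u\ne\emptyset$.}
Let $u$ occur at indices $n_k\to\infty$, and take $\beta$ as in \eqref{eq:limit}. The orbit of $\beta$ meets $Z$ at most once, so there is $i<|u|$ such that $T^j\beta\notin Z$ for all other $j<|u|$. For these $j$, the point $T^j\beta$ lies in one of the disjoint open sets $U_b$ and is the limit of the points $\gamma_{n_k+j}\in U_{u(j)}$. Hence $T^j\beta\in U_{u(j)}$. Now put $\xi_k=T^{-i}\gamma_{n_k+i}$. Then $\xi_k\to\beta$, so for large $k$ we have $T^j\xi_k\in U_{u(j)}$ for all these $j$. Moreover $T^i\xi_k=\gamma_{n_k+i}\in U_{u(i)}$. Thus $\xi_k\in X_u$.
\end{proof}

\begin{remark}
The noise enters only through \eqref{eq:limit}. That property also holds for any points $\gamma_n\in U_{x(n)}$ with $d(T\gamma_n,\gamma_{n+1})\to0$: let $\beta$ be a subsequential limit of $\gamma_{n_k}$ and use induction on $j$. So the theorem remains true when vanishing errors are fed back into the dynamics and accumulate.
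\end{remark}

We turn to effectiveness. Let $\Omega$ be a modulus of continuity for $T$ and $T^{-1}$. That is, $\Omega$ is non-decreasing, tends to $0$ at $0$, and satisfies $d(T^{\pm1}\alpha,T^{\pm1}\alpha')\le\Omega(d(\alpha,\alpha'))$. Let
\[
\Delta(l)=\min_{0<|m|\le l}d(T^mZ,Z),
\]
with $\Delta(l)=1$ if $Z$ is empty. This is positive because $Z$ is compact and disjoint from $T^mZ$ for $m\neq0$. The noise \emph{converges effectively} if, from a rational $\delta>0$, we can compute an index beyond which $\nu(n)<\delta$.

\begin{theorem}
\label{thm:effective}
Consider a noise-robust dynamical system for which $L_\star$ is recursive and $\Omega,\Delta$ are computable. Let $x$ be a computable noisy trace whose noise converges effectively. Then $x$ is effectively almost-periodic, and so its membership in a given $\omega$-regular language is decidable.
\end{theorem}
\begin{proof}
We first compute, given $l$, an index $N_l$ such that every factor of length $l$ starting at or after $N_l$ lies in $L_\star$. Choose a positive rational $\eta<\Delta(l)/2$. By iterating $\Omega$, find rationals $0<\delta\le\varepsilon\le\eta$ such that, for $|m|\le l$, the map $T^m$ sends points less than $\delta$ apart to points less than $\varepsilon$ apart, and points less than $\varepsilon$ apart to points less than $\eta$ apart. Choose $N_l$ with $\nu(n)<\delta$ for all $n\ge N_l$.

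Let a word $u$ of length $l$ occur at $n\ge N_l$. For $j<l$, let $B_j$ be the open $\varepsilon$-ball around $T^{n+j}\alpha$. At most one of these balls meets $Z$. Indeed, if $\zeta\in B_i\cap Z$ and $\zeta'\in B_j\cap Z$ with $i\ne j$, then $d(T^{j-i}\zeta,\zeta')<\eta+\varepsilon<\Delta(l)$, which is impossible. So choose $i<l$ such that $B_j$ misses $Z$ for all $j\ne i$. Each such $B_j$ is connected and contains $\gamma_{n+j}$, so it lies inside $U_{u(j)}$. It also contains $T^{j-i}\gamma_{n+i}$. As in (b), it follows that $T^{-i}\gamma_{n+i}\in X_u$, so $u\in L_\star$.

Now let $u\in\Sigma^+$ be given. If $u\notin L_\star$, take $R_u=N_{|u|}+|u|$. If $u\in L_\star$, search for $R$ such that all words of length $R$ in $L_\star$ contain $u$; one exists by Thm.~\ref{thm:robust}. Then take $R_u=N_R+R$. The final assertion is Sem\"enov's theorem.
\end{proof}

\section{Sign Descriptions of LRS}

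A real algebraic linear recurrence sequence (LRS) has a computable closed form $\mu_n=\sum_i p_i(n)\lambda_i^n$, with distinct non-zero algebraic \emph{roots} $\lambda_i$ and non-zero polynomials $p_i$ with algebraic coefficients. The \emph{multiplicity} of $\lambda_i$ is $1+\deg p_i$, and the \emph{order} is the sum of the multiplicities. A root is \emph{simple} if it has multiplicity one, and \emph{dominant} if it has maximal modulus. The \emph{sign description} is the word $x(n)=\operatorname{sign}\mu_n$.

Besides Tarski's decision procedure for the real field, we use two published results.
\begin{description}
\item[Dominance \cite{mst,ver}.] Suppose that a non-zero real algebraic LRS has at most three dominant roots or has order at most four, and that no quotient of distinct dominant roots is a root of unity. Let $D_n$ be the sum of the terms belonging to the dominant roots. Then we can compute an index beyond which $|D_n|>|\mu_n-D_n|$. (With four dominant roots we have $\mu_n=D_n$, and this is the effective bound on zeros at order four. See \cite[Secs.~3, 4]{bacik} for an exposition.)
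\item[Orbit closures {\cite[Sec.~5.1]{toric}}.] Let $g$ be a tuple of algebraic numbers of modulus one. By theorems of Kronecker and Masser, the closure $G$ of $\{g^n\mid n\ge0\}$ is a compact group with a computable semi-algebraic description. In particular, multiplication by $g$ is minimal on $G$.
\end{description}

\begin{theorem}
\label{thm:LRS}
Suppose that a real algebraic LRS has
\begin{enumerate}
\item exactly one dominant root, or
\item exactly two dominant roots, whose quotient is not a root of unity, or
\item exactly three dominant roots, all simple, with the quotient of the conjugate pair not a root of unity, or
\item order at most four.
\end{enumerate}
Then its sign description $x$ is effectively almost-periodic, uniformly in the LRS. Hence we can decide, given the LRS and an $\omega$-regular language $L$, whether $x\in L$.
\end{theorem}
\begin{proof}
The letters of $x$ are computable, so by Sem\"enov's theorem it suffices to compute the bounds $R_u$. The zero sequence is trivial.

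\emph{Case (2).} The dominant roots are $\rho g$ and $\rho\bar g$, where $\rho>0$, $|g|=1$ and $g$ is not a root of unity. If $m$ is their multiplicity, then for $n\ge1$
\[
\mu_n=Kn^{m-1}\rho^n\bigl(\operatorname{Re}(\alpha g^n)+e_n\bigr),\qquad |e_n|\le C/n,
\]
where $K>0$, $|\alpha|=1$ and $C>0$ is computable. By dominance, we can compute $N\ge1$ with $\mu_n\ne0$ for $n\ge N$. Let $T$ be multiplication by $g$ on the unit circle with the Euclidean metric. Let $Z=\{\pm\sqrt{-1}\}$, and let $\sigma$ be the sign of the real part, with $\sigma=1$ on $Z$. This system is noise-robust, $\Omega(\delta)=\delta$ is a modulus, $\Delta$ is computable, and $L_\star$ is recursive by Tarski's procedure.

If $n\ge N$ and $x(n)\ne\sigma(\alpha g^n)$, then $|\operatorname{Re}(\alpha g^n)|\le C/n$. So $\alpha g^n$ is at distance less than $2C/n$ from a point of $Z$, near which both letters occur. Thus the suffix of $x$ from $N$ is a noisy trace with effectively convergent noise. Apply Thm.~\ref{thm:effective} to it, and add $N$ to each bound.

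\emph{All other cases.} Assume that (2) fails. Let $P$ be the least common multiple of the orders of the roots of unity among the quotients $\lambda_i/\lambda_j$. For $0\le r<P$, the roots of $(\mu_{Pn+r})_n$ are among the $\lambda_i^P$, and no quotient of two distinct ones is a root of unity. We claim that each non-zero such subsequence is of one of two kinds:
\begin{itemize}
\item one dominant root has larger multiplicity than all other dominant roots;
\item all dominant roots are simple, and the dominance result applies.
\end{itemize}
In Cases (1) and (3), the dominant roots of $\mu$ have distinct $P$-th powers. These are the dominant roots of every subsequence, with unchanged multiplicities, so the claim holds. In Case (4), a subsequence of neither kind has two double dominant roots. They are $P$-th powers of two multiple roots of $\mu$, which are then the only roots of $\mu$. This would put us in Case (2).

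For the first kind, the distinguished root is real, and its leading term determines the sign from a computable index. For the second kind, $D_n$ does. So we can compute $N$ and, for each non-zero subsequence, a real-valued sum $h_r(n)=\sum_j c_{rj}g_{rj}^n$ with algebraic data and $|g_{rj}|=1$, such that
\[
x(Pn+r)=\operatorname{sign}h_r(n)\ne0\qquad(n\ge N).
\]

We finish by the standard argument for toric words \cite{akkow}. Collect all $g_{rj}$ into a tuple $g$, with orbit closure $G$. For fixed $s\ge0$ and all $n\ge N$, the letter $x(Pn+s)$ is either constantly $0$, or is the non-zero sign of a fixed real-linear function of $g^n$. Given $u$, we can therefore compute an open semi-algebraic set $O\subseteq G$ such that, for $n\ge N$, we have $g^n\in O$ exactly when an occurrence of $u$ starts in $[Pn,Pn+P)$. If $O$ is empty, take $R_u=PN+|u|$. Otherwise, minimality and compactness give $M$ with $G=\bigcup_{k=0}^M g^{-k}O$, and Tarski's procedure finds such an $M$. Take $R_u=P(N+M+2)+|u|$.
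\end{proof}

\section{Prefix-Independent Verification}

\begin{definition}
A language $L\subseteq\Sigma^\omega$ is prefix-independent if $ux\in L\Leftrightarrow vx\in L$ for all $u,v\in\Sigma^*$ and $x\in\Sigma^\omega$.
\end{definition}

Let a deterministic parity automaton recognise a prefix-independent language $L$, and assume that all its states are reachable. To test whether $x\in L$, we may then run the automaton on any suffix of $x$, from any state. The proof below chooses the suffix and the state so that the largest colour of the whole run appears within a bounded number of steps.

\begin{theorem}
\label{thm:prefix}
Let $W\subseteq\Sigma^\omega$ be a non-empty set of almost-periodic words that all have the same set $L_\star$ of recurrent factors. Let $L$ be a prefix-independent $\omega$-regular language. Then $W\subseteq L$ or $W\cap L=\emptyset$, and we can decide which with an oracle for membership in $L_\star$.
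\end{theorem}
\begin{proof}
For $u\in\Sigma^+$ and a state $q$, let $f_u(q)$ be the largest colour of a state entered while reading $u$ from $q$. Call $R\ge1$ \emph{stable} if $f_{wb}=f_w$ whenever $|w|=R$, $b\in\Sigma$ and $wb\in L_\star$. In other words, in any run on a word of length $R+1$ in $L_\star$, the last colour is at most the maximum of the $R$ colours before it.

\emph{A stable $R$ exists.} Choose $s\in L_\star$ maximising $\sum_q f_s(q)$, which takes finitely many values. If $sv\in L_\star$, then $f_{sv}\ge f_s$ pointwise, and so $f_{sv}=f_s$. By almost periodicity there is $R$ such that all words of length $R$ in $L_\star$ contain $s$. Let $wb\in L_\star$ with $|w|=R$, and write $w=w'sv$. Then $svb\in L_\star$, so $f_{svb}=f_s$. In any run on $wb$, the last colour is thus at most the largest one seen while reading this copy of $s$. Hence $R$ is stable.

\emph{The algorithm.} Stability can be tested with the oracle, so search for a stable $R$. Pick any $w\in L_\star$ of length $R$, and let $c=\min_q f_w(q)$. We claim that a word $x\in W$ lies in $L$ exactly when $c$ is even.

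Choose a suffix of $x$ that begins with $w$ and is so late that all its factors of length $R+1$ are recurrent. Read it from a state $q$ with $f_w(q)=c$. The first $R$ colours are at most $c$, so by stability and induction all colours are at most $c$. On the other hand, each of the infinitely many occurrences of $w$ produces a colour at least $c$. So $c$ is the largest colour seen infinitely often, and prefix-independence gives the claim.
\end{proof}

Taking $W=\mathsf{Traces}_\sigma$ and using Thm.~\ref{thm:robust}, we obtain the model-checking result.

\begin{corollary}
For a noise-robust dynamical system and a prefix-independent $\omega$-regular language $L$, either $\mathsf{Traces}_\sigma\subseteq L$ or $\mathsf{Traces}_\sigma\cap L=\emptyset$. If $L_\star$ is recursive, we can decide which. Neither assertion requires the balls of $X$ to be connected.
\end{corollary}

\section{The Sturmian Case}

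Let $T$ be the rotation of $\mathbb R/\mathbb Z$ by an irrational $\theta\in(0,1/2)$, with $U_1=(0,\theta)$, $U_0=(\theta,1)$ and $Z=\{0,\theta\}$. The orbit of $0$ meets $Z$ twice, so Condition~4 of Def.~\ref{def:robust} fails. Part (a) of the proof of Thm.~\ref{thm:robust} does not use this condition, so every word of $L_\star$ still occurs with bounded gaps in every noisy trace.

Part (b) breaks down at $\beta=0$ and $u=11$. Both $0$ and $T0=\theta$ are limits of points of $U_1$, so two letters are in doubt. The first requires displacing $\beta$ to the right and the second requires displacing it to the left, and indeed $X_{11}=\emptyset$. The theorem itself fails here: Vahanwala \cite[Sec.~5]{source} constructs noisy Sturmian traces in which $11$ recurs with unbounded gaps.

\end{document}
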